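# Optimal Hölder Exponents for Resolvents of Maximal Monotone Operators and Generalized Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how regular the resolvents $(J+rT)^{-1}J$ of maximal monotone operators can be made by renorming a superreflexive Banach space $X$. Regularity is measured by the Hölder exponent on the unit ball, uniformly over $r>0$ and over operators with a zero in that ball. If $p$ and $q$ are the convexity and smoothness indices of $X$, we prove that the optimal exponent lies between $(q-1)/(p-1)$ and $\min\{1/(p-1),\,2(q-1)/p\}$, and that every value in this interval occurs. The same statements hold for generalized projections. We also compute the exponent for finite direct sums of reflexive mixed-norm spaces $L_a(L_b)$ with infinite-dimensional factors.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space of dimension at least two. Suppose that its norm is smooth and strictly convex, and let $J:X\to X^*$ be the normalized duality mapping. A maximal monotone operator $T:X\to2^{X^*}$ has the resolvents
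$$J_r=(J+rT)^{-1}J,\qquad r>0. \tag{1.1}$$
When $T$ is the normal cone operator of a nonempty closed convex set $C$, every $J_r$ equals Alber's generalized projection $\Pi_C$ [1].

In a Hilbert space these mappings are nonexpansive. Zeng, Lin, and Yao [2] need a substitute for this fact in their study of two maximal monotone operators. Their strong convergence theorem [2, Theorem 3.2] assumes that one family of resolvents is equicontinuous along the iterates, and [2, Remark 3.3] removes the assumption in Hilbert spaces. The zeros of $T$ do not depend on the norm, but its resolvents do. This suggests a question: *how much of the Hilbert space estimate can be recovered by the best choice of an equivalent norm?*

Let $B$ be the closed unit ball and let $0<\alpha\le1$. We consider two properties of the norm.

**(R$_\alpha$)** There is $L\ge1$ such that, for every $r>0$ and every maximal monotone $T$ with a zero in $B$,
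$$\|J_ru-J_rv\|\le L\|u-v\|^\alpha,\qquad\forall u,v\in B. \tag{1.2}$$

**(G$_\alpha$)** There is $L\ge1$ such that, for every closed convex set $C$ meeting $B$,
$$\|\Pi_Cu-\Pi_Cv\|\le L\|u-v\|^\alpha,\qquad\forall u,v\in B. \tag{1.3}$$

For superreflexive $X$, let $\alpha_R(X)$ be the supremum of those $\alpha$ for which some equivalent smooth and strictly convex norm has (R$_\alpha$). Define $\alpha_G(X)$ in the same way from (G$_\alpha$). The convexity and smoothness indices of $X$ are
$$
\begin{aligned}
p_X&=\inf\{p\ge2: X\text{ has an equivalent }p\text{-uniformly convex norm}\},\\
q_X&=\sup\{q\le2: X\text{ has an equivalent }q\text{-uniformly smooth norm}\}.
\end{aligned}
$$
By Pisier's theorem [3], $1<q_X\le2\le p_X<\infty$.

Earlier work gives continuity estimates for a fixed norm. Alber [1] treated generalized projections, and Aoyama, Kohsaka, and Takahashi [4] treated mappings of firmly nonexpansive type. Reem and Reich [5] obtained the Hölder exponent $1/(p-1)$ for $(\nabla f+rT)^{-1}$ when $\nabla f$ is uniformly monotone of power type $p$. The closest result is that of Huang, Peng, and Tang [6], who proved Hölder continuity of (1.1) in $2$-uniformly convex and $q$-uniformly smooth spaces. For metric proximal mappings, which are different operators, see Bačák and Kohlenbach [7].

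The standard argument estimates the two factors in (1.1) separately. It gives the exponent $(q-1)/(p-1)$ for a norm that is $p$-uniformly convex and $q$-uniformly smooth. Fang, Hu, Bao, and Liu [8] recently showed that the two power types can be realized by a single norm. One might therefore expect the answer to be $(q_X-1)/(p_X-1)$.

We show that the answer is not a function of $p_X$ and $q_X$, and we find its exact range. First, in Section 3, we prove that every superreflexive space satisfies
$$\frac{q_X-1}{p_X-1}\le\alpha_R(X)\le\alpha_G(X)\le\min\left\{\frac1{p_X-1},\frac{2(q_X-1)}{p_X}\right\}. \tag{1.4}$$
The lower bound follows directly from the results just described, and the new part is the upper bound. Second, in Section 4, we compute both exponents for sums of mixed-norm spaces and deduce that every value allowed by (1.4) occurs. For example, over $[0,1]$ the spaces $L_4(L_{3/2})$ and $L_4\oplus L_{3/2}$ have the same indices, but their exponents are $1/6$ and $1/4$, respectively.

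## 2. Preliminaries

We write $B_R=RB$, $p'=p/(p-1)$, and $F(x)=\frac12\|x\|^2$. The letters $c$ and $c'$ denote positive constants that may change from line to line.

A norm is *$p$-uniformly convex* if $1-\|(y+z)/2\|\ge c\|y-z\|^p$ for all unit vectors $y,z$. It is *$q$-uniformly smooth* if $\|x+h\|+\|x-h\|\le2+c\|h\|^q$ for all unit vectors $x$ and all $h$.

For a smooth and strictly convex norm, $J$ is the Gâteaux derivative of $F$, and $\Pi_Cu$ is the unique minimizer of $F-\langle\cdot,Ju\rangle$ on $C$. By homogeneity, (G$_\alpha$) remains true when $B$ is replaced throughout by $B_R$ and $L$ by $R^{1-\alpha}L$.

For a function $\Phi$ on $X$, put
$$\Delta\Phi(x,d)=\Phi(x+d)+\Phi(x-d)-2\Phi(x).$$
We also put $\Gamma(y,z)=F(y)+F(z)-2F((y+z)/2)$, so that
$$4\Gamma(y,z)=(\|y\|-\|z\|)^2+\big[(\|y\|+\|z\|)^2-\|y+z\|^2\big]. \tag{2.1}$$

Our upper bounds will be derived under the following hypothesis.

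**Assumption A.** The norm of $X$ is smooth and strictly convex, and it has (G$_\alpha$) with constant $L\ge1$.

The next five lemmas are known.

**Lemma 2.1** (see [2, Lemmas 2.11 and 3.1]). *Let $X$ be smooth and strictly convex, let $T$ be maximal monotone with a zero in $B$, and let $r>0$. Then $J_r(B)\subset B_3$, and*
$$\langle J_ru-J_rv,JJ_ru-JJ_rv\rangle\le\langle J_ru-J_rv,Ju-Jv\rangle,\qquad\forall u,v\in X. \tag{2.2}$$

The inclusion follows from $(\|J_ru\|-\|z\|)^2\le\phi(z,J_ru)\le\phi(z,u)\le4$, where $u\in B$, $z\in B\cap T^{-1}0$, and $\phi(z,u)=\|z\|^2-2\langle z,Ju\rangle+\|u\|^2$.

**Lemma 2.2** (see Alber and Ryazantseva [9, Section 1.6]). *Let $X$ be smooth and let $R>0$.*

(i) *If $X$ is $p$-uniformly convex, then $\langle x-y,Jx-Jy\rangle\ge c\|x-y\|^p$ on $B_R$.*

(ii) *If $X$ is $q$-uniformly smooth, then $\|Jx-Jy\|\le c'\|x-y\|^{q-1}$ on $B_R$.*

**Lemma 2.3** (Pisier [3, Lemma 3.1 and Theorem 3.1]). *Let $1<\theta\le2$. Suppose that there is $c$ such that every $X$-valued martingale with $M_0=0$ satisfies*
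$$\|M_n\|_{L_2(X)}\le c\,n^{1/\theta}\max_{k\le n}\|M_k-M_{k-1}\|_{L_\infty(X)},\qquad\forall n\ge1.$$
*Then $X$ has an equivalent $q$-uniformly smooth norm for every $q\in(1,\theta)$.*

**Lemma 2.4** (Fang, Hu, Bao, and Liu [8]). *If $X$ has an equivalent $p$-uniformly convex norm and an equivalent $q$-uniformly smooth norm, then it has an equivalent norm with both properties.*

Lemma 2.4 is used only for the first inequality in (1.4).

**Lemma 2.5** (Figiel [10]; see also [11, Section 1.e]). *For $1<a,b<\infty$, the space $L_a(L_b)$ is $\max\{2,a,b\}$-uniformly convex and $\min\{2,a,b\}$-uniformly smooth. If a superreflexive space $X$ contains an isomorphic copy of $\ell_a$, then $q_X\le a\le p_X$.*

We also need to control $\Gamma$ when one endpoint moves toward the origin.

**Lemma 2.6.** *For $y,z\in X$ and $0\le\lambda\le1$,*
$$4\Gamma(\lambda y,z)\le\left(2\sqrt{\Gamma(y,z)}+(1-\lambda)\|y\|\right)^2+8\Gamma(y,z).$$

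*Proof.* By (2.1), $\big|\|\lambda y\|-\|z\|\big|\le2\sqrt{\Gamma(y,z)}+(1-\lambda)\|y\|$. The triangle inequality gives
$$\|\lambda y\|+\|z\|-\|\lambda y+z\|\le\|y\|+\|z\|-\|y+z\|.$$
Hence the square bracket in (2.1) for the pair $(\lambda y,z)$ is at most
$$2(\|y\|+\|z\|)(\|y\|+\|z\|-\|y+z\|)\le8\Gamma(y,z).\qquad\square$$

## 3. Hölder Exponent Theorem

This section is devoted to (1.4). We state the positive estimate for direct sums, where it can be better than the standard one.

**Lemma 3.1.** *Let $X=X_1\oplus_2\cdots\oplus_2X_m$, where $X_i$ is $p_i$-uniformly convex and $q_i$-uniformly smooth, $1<q_i\le2\le p_i<\infty$. Then $X$ has* (R$_\alpha$) *with*
$$\alpha=\frac{\min_i\,(q_i-1)p_i'}{\max_i p_i}. \tag{3.1}$$

*Proof.* Denote the numerator by $\beta$ and the denominator by $\bar p$. Take $T,r,u,v$ as in (1.2), and put $t=\|u-v\|\le2$ and $(d_1,\dots,d_m)=J_ru-J_rv$. The duality mapping acts coordinatewise, so Lemmas 2.1 and 2.2 give
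$$\sum_i\|d_i\|^{p_i}\le c\sum_i\|d_i\|\,t^{q_i-1}.$$
By Young's inequality,
$$\sum_i\|d_i\|^{p_i}\le c\sum_it^{(q_i-1)p_i'}\le c't^\beta.$$
Since $\|d_i\|\le6$ and $p_i\le\bar p$, we obtain $\|d_i\|^{\bar p}\le ct^\beta$ for every $i$. None of the constants depends on $T,r,u,v$. $\square$

In the opposite direction, projections onto line segments already restrict the geometry of the norm.

**Lemma 3.2.** *Under Assumption A the following statements are true.*

(i) *$\|Ju-Jv\|\le L\|u-v\|^\alpha$ for all $u,v\in B$.*

(ii) *Let $u,v\in B$, $\xi=(Ju+Jv)/2$, and $F_\xi=F-\langle\cdot,\xi\rangle$. If $y,z\in B_5$ satisfy $F_\xi(y)=F_\xi(z)$ and $\|y-z\|\ge10L\|u-v\|^\alpha$, then*
$$|\langle y-z,Ju-Jv\rangle|\le8\Gamma(y,z). \tag{3.2}$$

(iii) *The norm is $(1+1/\alpha)$-uniformly convex.*

*Proof.* (i) For a unit vector $e$ and $u\in B$, we have $\Pi_{[-e,e]}u=\langle e,Ju\rangle e$. Apply (1.3) and take the supremum over $e$.

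(ii) Put $\kappa=\frac12\langle y-z,Ju-Jv\rangle$. The case $\kappa=0$ is trivial, and by symmetry in $u,v$ we may assume $\kappa>0$. Let
$$g(\tau)=F_\xi(z+\tau(y-z)),\qquad0\le\tau\le1.$$
The projections of $u$ and $v$ onto $[z,y]$ correspond to the minimizers $\tau_u$ of $g(\tau)-\kappa\tau$ and $\tau_v$ of $g(\tau)+\kappa\tau$. Property (G$_\alpha$) on $B_5$ gives $|\tau_u-\tau_v|\le1/2$.

We have $g'\le-\kappa$ on $(0,\tau_v)$ and $g'\ge\kappa$ on $(\tau_u,1)$. Since $g(0)=g(1)$,
$$2\big(g(0)-\min g\big)=\int_0^1|g'|\ge\frac\kappa2.$$
The function $g(0)-g$ is nonnegative and concave, so its value at $1/2$ is at least half its maximum. Therefore $\Gamma(y,z)=2(g(0)-g(1/2))\ge\kappa/4$, which is (3.2).

(iii) Let $y,z$ be unit vectors with $\varepsilon=\|y-z\|>0$. Define $t\in(0,1)$ by $10L(2t)^\alpha=\varepsilon$, and apply (ii) with $u=-v=t(y-z)/\varepsilon$. Here $\xi=0$, and (3.2) becomes
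$$2t\varepsilon\le8\left(1-\|(y+z)/2\|^2\right).$$
Thus $1-\|(y+z)/2\|\ge t\varepsilon/8=c\,\varepsilon^{1+1/\alpha}$. $\square$

**Theorem 3.3.** *Every superreflexive space $X$ satisfies*
$$\frac{q_X-1}{p_X-1}\le\alpha_R(X)\le\alpha_G(X)\le\min\left\{\frac1{p_X-1},\frac{2(q_X-1)}{p_X}\right\}.$$

**Remark 3.4.** The main point is Step 3 below. Under Assumption A, one pair of points at which $J$ varies rapidly yields a function that is quantitatively convex in *every* direction. The construction uses a sup-convolution, as in Lasry and Lions [12], but along a single line. The submultiplicativity argument in Step 2 is Pisier's [3]. Step 4 uses two familiar renorming devices, summation over scales and passage from a convex function to a norm; compare [13, 14].

*Proof of Theorem 3.3.* The argument has four steps.

*Step 1.* We claim that
$$\frac{q_X-1}{p_X-1}\le\alpha_R(X)\le\alpha_G(X)\le\frac1{p_X-1}.$$

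Let $p>p_X$ and $1<q<q_X$. Lemma 2.4 and Lemma 3.1 with $m=1$ give an equivalent norm having (R$_\alpha$) with $\alpha=(q-1)/(p-1)$. This proves the first inequality. The second holds because generalized projections are resolvents. The third follows from Lemma 3.2(iii).

If $q_X=2$, the theorem is proved, because $1/(p_X-1)\le2/p_X$. From now on let $q_X<2$. Fix $q\in(q_X,2)$ and an equivalent norm satisfying Assumption A. It suffices to prove that $p_X\le2(q-1)/\alpha$.

*Step 2.* Put
$$\omega(t)=\sup\{\|Ju-Jv\|:u,v\in B,\ \|u-v\|\le t\}.$$
We claim that $\omega(t)>t^{q-1}$ for all sufficiently small $t>0$.

Let $0<t<1$, $x\in X$, $h\ne0$, and $R=\|x\|+\|h\|$. The segment $[x/R,(x+h)/R]$ lies in $B$ and can be cut into at most $1+\|h\|/(Rt)$ pieces of length at most $t$. Hence
$$\|J(x+h)-Jx\|\le\omega(t)\big(\|x\|+2\|h\|/t\big).$$
Since $F(x+h)-F(x)\le\langle h,J(x+h)\rangle$, it follows that
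$$F(x+h)\le F(x)+\langle h,Jx\rangle+\omega(t)\|x\|\|h\|+\frac{2\omega(t)}t\|h\|^2. \tag{3.3}$$

For a square-integrable martingale with $M_0=0$, write
$$m^2=\mathbb E\|M_n\|^2,\qquad V^2=\sum_{k=1}^n\mathbb E\|M_k-M_{k-1}\|^2.$$
Let $\kappa_n$ be the least constant such that $m^2\le\kappa_nV^2$ for all such martingales. The sequence $(\kappa_n)$ is nondecreasing, and grouping the increments into blocks gives $\kappa_{nk}\le\kappa_n\kappa_k$.

Apply (3.3) to each increment, take expectations, and sum. The linear terms vanish, and $\mathbb E\|M_k\|^2\le m^2$ for $k\le n$. Thus
$$\frac{m^2}2\le\omega(t)\,m\sqrt n\,V+\frac{2\omega(t)}tV^2\le\frac{m^2}4+\left(n\omega(t)^2+\frac{2\omega(t)}t\right)V^2,$$
and so
$$\kappa_n\le4n\omega(t)^2+8\omega(t)/t. \tag{3.4}$$

Suppose that $\omega(t)\le t^{q-1}$ for arbitrarily small $t$. For such $t$ and $n=\lceil t^{-q}\rceil$, (3.4) gives
$$\kappa_n\le16t^{q-2}\le16n^{2/q-1}.$$
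Fix $\theta\in(q_X,q)$. Then $\kappa_n\le n^{2/\theta-1}$ for some $n\ge2$. Monotonicity and submultiplicativity give $\kappa_N\le(nN)^{2/\theta-1}$ for all $N$. Lemma 2.3 now yields $q_X\ge\theta$, a contradiction.

*Step 3.* Let $\rho=10^{-4}$, let $u,v\in B$, and suppose that $\sigma=\|Ju-Jv\|>0$. We claim that there is a convex function $\Phi$ on $X$ with $0\le\Phi(x)\le2(4+\|x\|)^2$ such that
$$\Delta\Phi(x,d)\ge10^{-16}\sigma^2\quad\text{whenever }x,d\in B_\rho\text{ and }\|d\|\ge6L\|u-v\|^\alpha. \tag{3.5}$$

Put
$$\xi=\tfrac12(Ju+Jv),\qquad\eta=Ju-Jv,\qquad K=10^4,\qquad\ell=10^{-8}\sigma.$$
Then $\|\xi\|\le1$ and $\ell\le\rho$. Choose a unit vector $f$ with $\langle f,\eta\rangle=\sigma$, and choose $e\in\ker\eta$ with $\|e\|=4$. Define
$$\Phi(x)=\max_{\tau\in\mathbb R}\big\{F(e+x+\tau f)-K\tau^2\big\}+\langle x,\xi\rangle^2. \tag{3.6}$$
Both terms are convex and nonnegative. The inequality $F(e+x+\tau f)\le\|e+x\|^2+\tau^2$ shows that the maximum is attained and gives the stated upper bound for $\Phi$.

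Let $x,d$ be as in (3.5). If $|\langle d,\xi\rangle|\ge\ell$, the second term of (3.6) gives $\Delta\Phi(x,d)\ge2\ell^2$. We may therefore assume that $|\langle d,\xi\rangle|<\ell$.

Let $\tau$ attain the maximum at $x$, and put $w=e+x+\tau f$. Differentiation in $\tau$ gives $2K|\tau|\le\|w\|\le5+|\tau|$, so $|\tau|\le3\rho$. Choose the sign in $D=d\pm\ell f$ so that $|\langle D,\eta\rangle|\ge\ell\sigma$. Note that $|\langle D,\xi\rangle|\le2\ell$. Testing the maxima at $x+d$ and $x-d$ with $\tau\pm\ell$ and $\tau\mp\ell$, respectively, we get
$$\Delta\Phi(x,d)\ge\Delta F(w,D)-2K\ell^2.$$
It is thus enough to show that $\Delta F(w,D)>4K\ell^2$.

Suppose not. Name the two points $w\pm D$ as $y,z$ in such a way that $F_\xi(y)\ge F_\xi(z)$. Then
$$\Gamma(y,z)\le(200\ell)^2,\qquad\|y-e\|\le6\rho,\qquad\|z-e\|\le6\rho. \tag{3.7}$$
In particular, $\|y\|,\|z\|\in[3,5]$. By (2.1) these norms differ by at most $400\ell$, so
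$$F_\xi(y)-F_\xi(z)\le5\cdot400\ell+4\ell\le2100\ell.$$
Since $F_\xi(0)=0<F_\xi(z)$, there is $\lambda\in(0,1]$ with $F_\xi(\lambda y)=F_\xi(z)$. Moreover,
$$F_\xi(y)-F_\xi(\lambda y)=(1-\lambda)\left(\frac{1+\lambda}2\|y\|^2-\langle y,\xi\rangle\right)\ge\frac{(1-\lambda)\|y\|}2.$$
Consequently,
$$(1-\lambda)\|y\|\le4200\ell,\qquad1-\lambda\le1400\ell. \tag{3.8}$$
By (3.8) and Lemma 3.2(i),
$$\|\lambda y-z\|\ge2\|d\|-4202\ell\ge2\|d\|-\sigma\ge11L\|u-v\|^\alpha.$$
Hence Lemma 3.2(ii) applies to the pair $(\lambda y,z)$.

We estimate the two sides of (3.2) for this pair. As $\langle e,\eta\rangle=0$, (3.7) gives $|\langle y,\eta\rangle|\le6\rho\sigma$. Therefore
$$|\langle\lambda y-z,\eta\rangle|\ge2\ell\sigma-1400\ell\cdot6\rho\sigma\ge\ell\sigma=10^8\ell^2.$$
On the other hand, Lemma 2.6, (3.7), and (3.8) give
$$8\Gamma(\lambda y,z)\le2(4600\ell)^2+16(200\ell)^2<5\cdot10^7\ell^2.$$
This contradicts (3.2) and proves (3.5).

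*Step 4.* We claim that $X$ has an equivalent $p$-uniformly convex norm for every $p>2(q-1)/\alpha$.

Step 2 and Lemma 3.2(i) imply $\alpha\le q-1$, so $p>2$. By Step 2 there is $n_0\ge1$ such that, for every $n\ge n_0$, we can choose $u_n,v_n\in B$ with
$$\|u_n-v_n\|\le2^{-n},\qquad\|Ju_n-Jv_n\|\ge2^{-n(q-1)}.$$
Let $\Phi_n$ be the function given by Step 3 for this pair, and set
$$\Psi(x)=\|x\|+\sum_{n\ge n_0}n^{-2}\big(\Phi_n(x)+\Phi_n(-x)-2\Phi_n(0)\big).$$
This function is even and convex, $\Psi(0)=0$, and $\Psi(x)\ge\|x\|$. It is bounded on bounded sets, hence Lipschitz on bounded sets.

Let $x,d\in B_\rho$ with $d\ne0$, and let $n\ge n_0$ be the least index with $6L2^{-n\alpha}\le\|d\|$. Then $2^{-n\alpha}\ge c\|d\|$, by minimality if $n>n_0$ and because $\|d\|\le\rho$ if $n=n_0$. Since $\alpha p>2(q-1)$, (3.5) gives
$$\Delta\Psi(x,d)\ge10^{-16}n^{-2}2^{-2n(q-1)}\ge c\,2^{-n\alpha p}\ge c'\|d\|^p. \tag{3.9}$$

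The set $U=\{\Psi\le\rho\}\subset B_\rho$ is the unit ball of an equivalent norm $|\cdot|$. If $x\pm d\in U$, then $x,d\in B_\rho$, and (3.9) gives $\Psi(x)\le\rho-c\|d\|^p$. For $x\ne0$, the Lipschitz property yields
$$c\|d\|^p\le\Psi(x/|x|)-\Psi(x)\le c'(1-|x|).$$
Thus $1-|x|\ge c|d|^p$, an estimate which is trivial for $x=0$. This proves the claim.

It follows that $p_X\le2(q-1)/\alpha$. Letting $q\downarrow q_X$ finishes the proof. $\square$

**Remark 3.5.** The equicontinuity assumption in [2, Theorem 3.2] is automatic in the uniformly convex and uniformly smooth spaces considered there. If $\{u_n\}$ is bounded and $u_n-v_n\to0$, then $J_{r_n}u_n$ and $J_{r_n}v_n$ stay bounded because the operator has a zero. The right side of (2.2) tends to zero by uniform smoothness, and uniform convexity gives $J_{r_n}u_n-J_{r_n}v_n\to0$. This is the usual continuity argument; compare [4].

The same argument should replace the nonexpansive estimate in [2, (4.30)], since all resolvents are nonexpansive only in a Hilbert space. Indeed, in that case Lemma 3.2(i) and homogeneity make $J$ nonexpansive. Integration gives $\Delta F(x,h)\le\|h\|^2$ for all $x,h$, which forces the parallelogram law.

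## 4. Sharpness Theorem

We now show that Theorem 3.3 describes the exact range of the exponents. This requires one more obstruction. It arises when the same vectors belong both to copies of $\ell_q$, which force $J$ to vary rapidly, and to copies of $\ell_p$, which force $F$ to be nearly affine on some segments.

**Proposition 4.1.** *Let Assumption A hold and let $1<q\le2\le p\le\bar p<\infty$. Suppose that there are vectors $g_{ij},e_i\in X$ $(i,j\ge1)$ and $M\ge1$ such that, for every finitely supported scalar sequence $\gamma$,*
$$
\begin{aligned}
M^{-1}\|\gamma\|_q\le\Big\|\sum_j\gamma_jg_{ij}\Big\|&\le\|\gamma\|_q\quad\text{for every }i,\\
\Big\|\sum_i\gamma_ig_{ij}\Big\|&\le\|\gamma\|_p\quad\text{for every }j,\\
\Big\|\sum_i\gamma_ie_i\Big\|&\le\|\gamma\|_{\bar p},\qquad\inf_i\|e_i\|\ge M^{-1}.
\end{aligned} \tag{4.1}
$$
*Then $\alpha\le(q-1)p'/\bar p$.*

*Proof.* Twice we shall build a finite sum by adding vectors on which the current derivative almost vanishes. This device is classical in the study of smooth functions on $\ell_p$; compare [15].

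Fix a positive integer $N$ and put
$$t=N^{-1/q},\qquad n=\left\lceil(16M^3t^{1-q})^{p'}\right\rceil,\qquad s=\frac{n^{-1/\bar p}}2,\qquad\ell=\frac{n^{-1/p}}{4M}.$$
By Lemmas 3.2(iii) and 2.2(i), there is $\varepsilon\in(0,1/n]$ such that
$$\langle x-y,Jx-Jy\rangle\ge\varepsilon\quad\text{whenever }x,y\in B\text{ and }\|x-y\|\ge\frac s{8M}. \tag{4.2}$$

Fix a row $i$. For $x\in B$, (4.1) gives $\sum_j|\langle g_{ij},Jx\rangle|^{q'}\le1$. Thus $|\langle g_{ij},Jx\rangle|>\varepsilon$ for at most $\varepsilon^{-q'}$ indices $j$. Starting with $x_0=0$, we can therefore choose distinct indices $j_1,\dots,j_N\le N+\lceil\varepsilon^{-q'}\rceil$ such that
$$|\langle g_{ij_k},Jx_{k-1}\rangle|\le\varepsilon,\qquad x_k=x_{k-1}+tg_{ij_k}\in B.$$
Since $F(x_N)\ge1/(2M^2)$, some $k$ satisfies
$$t\langle g_{ij_k},Jx_k\rangle\ge F(x_k)-F(x_{k-1})\ge\frac1{2M^2N}=\frac{t^q}{2M^2}.$$
Select this entry $g_{ij_k}$ of row $i$, together with the points $x_k$ and $x_{k-1}$.

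The bound on $j_k$ does not depend on $i$, so infinitely many selected entries lie in one column. List them as $g_1,g_2,\dots$. The associated points $u_i,v_i\in B$ satisfy
$$\|u_i-v_i\|\le t,\qquad|\langle g_i,Jv_i\rangle|\le\varepsilon,\qquad\langle g_i,Ju_i\rangle\ge\frac{t^{q-1}}{2M^2}.$$
By the upper estimates in (4.1), both $(g_i)$ and $(e_i)$ are weakly null. After passing to a subsequence of $(e_i)$ and changing signs, we may assume that
$$|\langle e_i,Jv_i\rangle|\le\varepsilon,\qquad\langle e_i,Ju_i\rangle\ge0.$$

Set $d_i=\ell g_i+se_i$. This sequence is weakly null, and every sum of at most $n$ of its terms with distinct indices lies in $B$. Since $\ell\le s/(2M)$, and by the choice of $n$,
$$\|d_i\|\ge\frac s{2M},\qquad\langle d_i,Jv_i\rangle\le\varepsilon,\qquad\langle d_i,Ju_i\rangle\ge\frac{\ell t^{q-1}}{2M^2}\ge\frac2n. \tag{4.3}$$

Starting with $y_0=0$, choose distinct indices $i_1,\dots,i_n$ such that
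$$|\langle d_{i_k},Jy_{k-1}\rangle|\le\varepsilon,\qquad y_k=y_{k-1}+d_{i_k}.$$
As $F(y_n)\le1/2$, some $k$ satisfies $F(y_k)-F(y_{k-1})\le1/(2n)$. For this $k$, write $y=y_{k-1}$, $d=d_{i_k}$, $u=u_{i_k}$, and $v=v_{i_k}$.

The convex function $h(\tau)=F(y+\tau d)$ satisfies $h'(0)\ge-\varepsilon$. By (4.2) and (4.3), $h'(1/4)-h'(0)\ge4\varepsilon$. Also,
$$\frac1{2n}\ge h(1)-h(0)\ge\frac{h'(0)+h'(1/2)}2,$$
so $h'(1/2)\le2/n$. Together with (4.3), these inequalities give
$$\langle d,Jv\rangle\le h'(\tau)\le\langle d,Ju\rangle,\qquad\tfrac14\le\tau\le\tfrac12.$$
Hence, for the segment $C=[y+d/4,\,y+d/2]\subset B$, we have $\Pi_Cv=y+d/4$ and $\Pi_Cu=y+d/2$. Property (G$_\alpha$) yields
$$Lt^\alpha\ge\frac{\|d\|}4\ge\frac s{8M}\ge c\,t^{(q-1)p'/\bar p},$$
where $c$ does not depend on $N$. Let $N\to\infty$. $\square$

We can now compute the exponents. All measures below are $\sigma$-finite, and sequence spaces are allowed.

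**Theorem 4.2.** *Let*
$$X=L_{a_1}(L_{b_1})\oplus_2\cdots\oplus_2L_{a_m}(L_{b_m}),$$
*where $1<a_i,b_i<\infty$ and all the spaces $L_{a_i}$ and $L_{b_i}$ are infinite-dimensional. Put $p_i=\max\{2,a_i,b_i\}$ and $q_i=\min\{2,a_i,b_i\}$. Then $p_X=\max_ip_i$, $q_X=\min_iq_i$, and*
$$\alpha_R(X)=\alpha_G(X)=\frac{\min_i\,(q_i-1)p_i'}{\max_ip_i}. \tag{4.4}$$
*The given norm attains this exponent.*

*Proof.* The space $X$ contains every $\ell_{a_i}$ and $\ell_{b_i}$, so the values of $p_X$ and $q_X$ follow from Lemma 2.5. By Lemma 3.1, the given norm has (R$_\alpha$) with the exponent in (4.4). It remains to show that, for each $i$,
$$\alpha_G(X)\le\frac{(q_i-1)p_i'}{p_X}. \tag{4.5}$$

If $q_i=2$, the right side is at least $1/(p_X-1)$. If $p_i=2$, it is at least $2(q_X-1)/p_X$. In both cases (4.5) follows from Theorem 3.3.

In the remaining case $q_i<2<p_i$, so $\{a_i,b_i\}=\{p_i,q_i\}$. Take disjointly supported unit vectors $(\varphi_k)$ in the factor $L_{p_i}$ and $(\psi_j)$ in the factor $L_{q_i}$. Let $g_{kj}$ be the product of $\varphi_k$ and $\psi_j$, regarded as a function of two variables. Whichever factor is the outer one, each row of $(g_{kj})$ is isometrically the unit vector basis of $\ell_{q_i}$, and each column is that of $\ell_{p_i}$. Since $p_X>2$ is one of the Lebesgue exponents, $X$ also contains the unit vector basis $(e_k)$ of $\ell_{p_X}$.

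For any equivalent norm, a common small multiple of these vectors satisfies (4.1) for some $M$, with $(p,q,\bar p)=(p_i,q_i,p_X)$. Proposition 4.1 gives (4.5). $\square$

**Remark 4.3.** For infinite-dimensional Lebesgue spaces and $1<q\le2\le p<\infty$, Theorem 4.2 gives the following values.

| $X$ | $\alpha_R(X)=\alpha_G(X)$ |
|---|---|
| $L_q$ | $q-1$ |
| $L_p$ | $1/(p-1)$ |
| $L_p(L_q)$ or $L_q(L_p)$ | $(q-1)/(p-1)$ |
| $L_p\oplus L_q$ | $\min\{1/(p-1),\,2(q-1)/p\}$ |

The last two rows are the endpoints of (1.4). A direct sum can have a smaller exponent than both summands: $L_4$ and $L_{3/2}$ have exponents $1/3$ and $1/2$, while their sum has exponent $1/4$. The dual of this sum has exponent $2/9$, so the exponent is not preserved by duality.

**Remark 4.4.** Lemma 3.1 uses only (2.2) and the inclusion $J_r(B)\subset B_3$. By [2, Proposition 2.10(ii), (v)], its conclusion also holds for the generalized equilibrium resolvents $K_r$ of that proposition, provided the equilibrium problem has a solution in $B$. We do not know whether $\alpha_R(X)=\alpha_G(X)$ for every superreflexive space.

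**Corollary 4.5.** *Let $1<q\le2\le p<\infty$ and $\theta>0$. There is a superreflexive space $X$ with $p_X=p$, $q_X=q$, and $\alpha_R(X)=\theta$ if and only if*
$$\frac{q-1}{p-1}\le\theta\le\min\left\{\frac1{p-1},\frac{2(q-1)}p\right\}. \tag{4.6}$$
*The same is true with $\alpha_G$ in place of $\alpha_R$. In particular, the two indices determine the exponent exactly when $p=2$ or $q=2$.*

*Proof.* Necessity is Theorem 3.3. If (4.6) holds, then $b=1+\theta(p-1)$ belongs to $[q,2]$. Apply Theorem 4.2 to
$$X=\ell_q\oplus_2\ell_p(\ell_b),$$
identifying $\ell_q$ with $\ell_q(\ell_q)$. We obtain $p_X=p$, $q_X=q$, and
$$\alpha_R(X)=\alpha_G(X)=\min\left\{\frac{2(q-1)}p,\frac{b-1}{p-1}\right\}=\theta.$$
Finally, the interval (4.6) has positive length exactly when $q<2<p$. $\square$
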